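# THE GENERIC ORDER OF SMOOTHNESS OF STOCHASTIC PROGRAMS WITH STRONGLY MONOTONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the nonsmoothness caused by complementarity constraints is removed by taking an expectation. The programs have $m$ upper level variables, any number of strongly monotone complementarity constraints, and data that are smooth in the decision variables. The distribution has compact support and is at least $s$-dimensional in a projection sense; it may be singular. Let $k$ be the largest integer with $\binom{s+k-1}{s}\le m+s$. We prove that the best exponent $\beta$ for which the expected objective is guaranteed to be $C^{1+\beta}$, after almost every polynomial perturbation of the constraints, lies between $c_0s/k$ and $s/k$. Here $c_0>0$ is an absolute constant. The exponent equals $1/(m+1)$ when $s=1$. It is asymptotic to $s/k$ as $k\to\infty$ if the number of random variables is $O(s)$. For bounded densities, this gives the leading term of the number of random variables needed for each fixed order of differentiability above one. For every atomless distribution with compact support, the nondegeneracy assumption of the implicit programming approach generically holds at all decisions simultaneously.

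**Key words.** stochastic mathematical programs with complementarity constraints, implicit programming, genericity, Hölder regularity, semialgebraic sets

**AMS subject classifications.** 90C15, 90C31, 90C33, 42B20

## 1. Introduction.

In a mathematical program with complementarity constraints, the lower level solution has a kink wherever its active set changes. These kinks account for the many stationarity concepts in the subject and for the wide use of smoothing methods. When the data are random, different scenarios place their kinks at different decisions. One may therefore hope that the stochastic program is smoother than any of its scenarios.

Patriksson and Wynter [22] introduced a general stochastic model and studied the directional differentiability of its objective. Xu [26] considered the program

$$
\begin{array}{ll}\min & E(x):=\int_{\mathcal T} f(x,y(x,t),t)\,dP(t)\\ \text{s.t.} & x\in\mathcal X,\\ & 0\le y(x,t)\perp F(x,y(x,t),t)\ge 0,\quad t\in\mathcal T,\end{array}\tag{1}
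$$

where $x\in\mathbb R^m$, $y\in\mathbb R^n$, $t\in\mathbb R^l$, and $F$ is strongly monotone in $y$. His differentiability result for $E$ assumes that strict complementarity fails only on a null set of scenarios [26, Assumption 2.6, Proposition 2.7]. He verified this for a Stackelberg–Nash–Cournot model. He also pointed out the difficulty of passing to the limit in the optimality conditions of discretized programs when the degenerate set is infinite [26, section 5].

Later work has mostly used special structure or treated $E$ as nonsmooth. Qi, Shapiro, and Ling [24] gave differentiability and semismoothness criteria for integral functions. Burtscheidt, Claus, and Dempe [8] proved continuous differentiability results for linear bilevel programs with a random right-hand side. Burke, Chen, and Sun [7] and Cui, Shanbhag, and Yousefian [9] developed smoothing methods for nonsmooth expectations.

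In this paper we ask how smooth $E$ is for typical data. We add a polynomial in $t$ to $F$ and seek the order of smoothness that holds for almost all coefficients. For an $s$-dimensional distribution, the answer is that $\nabla E$ has about $s/k$ derivatives, where

$$
k=k(m,s):=\max\Big\{j\ge1:\ \tbinom{s+j-1}{s}\le m+s\Big\}.\tag{2}
$$

The number $k$ has a simple meaning. By choosing $m$ decision variables and a scenario, one can make a switching function of $s$ variables vanish to order $k$. The function is then $O(\epsilon)$ on a set of measure about $\epsilon^{s/k}$. Theorem 2.3 shows that nothing is worse than this, up to an absolute constant in all dimensions and asymptotically in the regimes stated there. The theorem allows arbitrarily many interacting constraints, discontinuous densities, fractal distributions, and merely measurable dependence on $t$.

Several related ideas appear elsewhere. Smoothing by aggregation is a classical topic in demand theory [1]. Oscillatory integrals with generic families of phases are studied in singularity theory [3]; uniform estimates for particular classes of singularities are given in [12, 14]. Averaging over a family of maps goes back to Kaufman [17] and was developed by Peres and Schlag [23]. It also underlies regularization by generic rough paths [13]. Our moment calculation is related to Tarry's problem [2, 4], and the balance between $s/k$ and $\binom{s+k}{s}$ has a finite field analogue in [5]. To our knowledge, these works do not give the dependence on $m$ and $s$ obtained here.

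Section 2 states the main result and proves the upper bound. Section 3 estimates sets on which many polynomials are small. Section 4 treats exponents below one, and section 5 treats higher derivatives. Section 6 completes the proof, and section 7 returns to optimality conditions.

## 2. Reformulation and main result.

We write $|S|$ for Lebesgue measure and set $M(s,d)=\binom{s+d}{d}$. The notation $a\lesssim b$ means $a\le Cb$. The constant may depend on the dimensions, degrees, exponents, data, and fixed bounded domains, but not on the small parameters, points, or subspaces being varied. The class $C^{1+\beta}$ is the local Hölder class of order $1+\beta$ on $\mathbb R^m$. A *projection* onto $\mathbb R^s$ is an $s\times l$ matrix with orthonormal rows.

### 2.1. Assumptions.

ASSUMPTION 2.1. *The set $\mathcal T\subset\mathbb R^l$ is compact. The functions $f$ and $F$ are defined on $\mathbb R^m\times\mathbb R^n\times\mathcal T$, are Borel in $t$, and are $C^\infty$ in $(x,y)$. They and all their $(x,y)$-derivatives are bounded on bounded sets. For some $\mu>0$,*

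$$
(F(x,y',t)-F(x,y,t))^T(y'-y)\ge\mu\|y'-y\|^2\quad\forall x,\ t,\ \text{and } y,y'\in\mathbb R^n_+.
$$

This assumption is in force throughout. We fix a closed cube $\mathcal Q\supset\mathcal T$.

ASSUMPTION 2.2. *For an integer $1\le s\le l$ and all compact $S\subset\mathbb R^l$,*

$$
P(S)\lesssim\sup_\pi|\pi(S)|,
$$

*where $\pi$ ranges over the projections onto $\mathbb R^s$.*

By inner regularity, the inequality extends to semialgebraic sets. For $s=l$ it says that $P$ has a bounded density. It also holds for a bounded density on a compact $s$-dimensional $C^1$ submanifold, which is a finite union of Lipschitz graphs.

More generally, it holds if balls of radius $r$ have probability $O(r^{s'})$ for some $s'>s$. Indeed, the $s$-energy of $P|_S/P(S)$ is then $O(1/P(S))$. The mean volume of the projections of $S$ is at least a constant times the reciprocal of that energy [20].

Let $v(t)$ be the vector of all monomials in $t$ of degree at most $D$. For $\theta\in\mathbb R^{n\times M(l,D)}$, let $E_\theta$ be the objective of (1) with $F$ replaced by

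$$
F(x,y,t)+\theta v(t).
$$

This perturbation preserves Assumption 2.1. Define $\beta(m,l,s)$ as the supremum of all $\beta$ with the following property:

> There is a degree $D$ such that, for every $n$ and all $f,F,P$ satisfying Assumptions 2.1 and 2.2, we have $E_\theta\in C^{1+\beta}$ for almost every $\theta$.

This is genericity in the sense of prevalence [16]. The exceptional set may depend on the data, and the Hölder constants depend on $\theta$.

### 2.2. Smoothness of the objective function.

THEOREM 2.3. *Let $m\ge1$ and $1\le s\le l$. Let $k$ be given by (2) and write $\beta=\beta(m,l,s)$. Then*

(i) *$c_0s/k\le\beta\le s/k$, where $c_0>0$ is an absolute constant;*

(ii) *$\beta=1/(m+1)$ if $s=1$;*

(iii) *$k\beta/s\to1$ along every sequence on which $k\to\infty$ and $l/s$ is bounded, and along every sequence on which $k/s\to\infty$;*

(iv) *$k\beta/s\to1$ along every sequence on which $s=l\to\infty$, $k$ is fixed, and $m=o(s^k)$.*

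For example, $\beta\sim s(s!\,m)^{-1/s}$ when $s$ is fixed and $m\to\infty$. For bounded densities with $m=o(l^2)$ we have $\beta\sim l/2$, so each random variable contributes half a derivative. For $l^2\ll m\ll l^3$, each contributes a third. We do not determine the exact value of $\beta$ for given $m$ and $s\ge2$.

COROLLARY 2.4. *Fix $b>0$ and $\eta\in(0,1)$, and put*

$$
L_b(m)=\frac{b\log m}{(1+b)\log(1+b)-b\log b}.
$$

*For all sufficiently large $m$, we have $\beta(m,l,l)<b$ if $l\le(1-\eta)L_b(m)$, and $\beta(m,l,l)>b$ if $l\ge(1+\eta)L_b(m)$.*

For instance, the threshold for $C^2$ is $\log_4m$ to leading order, and that for $C^3$ is $2\log_{27/4}m$. The base $4$ also occurs in colength bounds for singular ideals [18].

### 2.3. Reformulation of the complementarity constraints.

We use the standard normal map. For $z\in\mathbb R^n$ let $z^+=\max(z,0)$ and $z^-=z^+-z$, and set

$$
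\Psi(x,t,z)=z^--F(x,z^+,t).
$$

A vector $y$ solves $0\le y\perp F(x,y,t)+q\ge0$ if and only if $y=z^+$ for some $z$ with $\Psi(x,t,z)=q$. By strong monotonicity, $\Psi(x,t,\cdot)$ is a bijection of $\mathbb R^n$. Its inverse $z(x,t,q)$ is locally bounded and locally Lipschitz in $(x,q)$, uniformly in $t$. Put

$$
G(x,t,q)=f(x,z(x,t,q)^+,t),\qquad\text{so that}\qquad E_\theta(x)=\int G(x,t,\theta v(t))\,dP(t).
$$

Strict complementarity holds exactly when no component of $z$ vanishes. Let $O_I$ be the open orthant whose positive components are indexed by $I$. On $O_I$,

$$
J_I:=|\det\nabla_z\Psi|=\det(\nabla_yF)_{II}\ge\min(1,\mu)^n.
$$

When $z(x,t,q)\in O_I$, the implicit function theorem gives

$$
\nabla_xG=\Gamma_I:=\nabla_xf-\nabla_{y_I}f\,[(\nabla_yF)_{II}]^{-1}\nabla_xF_I.\tag{3}
$$

The right-hand sides are evaluated at $(x,z^+,t)$. For fixed $z$, the functions $\Psi$, $J_I$, and $\Gamma_I$ are smooth in $x$, with bounds that are uniform on bounded sets.

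### 2.4. An example.

PROPOSITION 2.5. *Let $l=s$, $n=1$, and $f=y$. There are a smooth density $\rho$ and a polynomial $F_0$ satisfying Assumption 2.1 with the following property. If a smooth $F$ satisfies Assumption 2.1 and is sufficiently close to $F_0$ in $C^{k+1}$ on a fixed compact set, then $E\notin C^{1+\beta}$ for every $\beta>s/k$.*

*Proof.* Note that $k\ge2$. Let $\Lambda$ consist of the multi-indices of degree at most $k-1$ other than $(k-1)e_1,\dots,(k-1)e_s$. By (2), $\Lambda$ has at most $m$ elements. Index decision variables by $\Lambda$ and hold any others at zero. Let

$$
H(t)=\sum_{i=1}^st_i^k,\qquad F_0=y-x_0+H(t)+\sum_{a\in\Lambda\setminus\{0\}}x_at^a.
$$

Take $\rho$ supported in $\{\|t\|<1/2\}$ with $\rho(0)>0$.

For $F$ near $F_0$ and $\|x\|,\|t\|\le1$, the equilibrium is $g(x,t)^+$, where $g$ is the smooth root in $y$ of $F=0$ near that of $F_0$. When $F=F_0$, the map

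$$
(x,t)\mapsto(\partial_t^ag(x,t))_{|a|\le k-1}
$$

has a nonsingular zero at the origin. For nearby $F$ it therefore has a zero $(x^*,t^*)$ near the origin. For $|\tau|\le3/4$ and $\|t\|\le1/2$ we can write

$$
g(x^*+\tau e_0,t)=a(\tau,t)(\tau-h(t)),
$$

where $e_0$ is the direction of $x_0$. Here $a>0$ and $h$ are smooth, $h$ is $C^k$-close to $H$, and $h$ vanishes to order $k$ at $t^*$. Taylor's formula gives

$$
\|\nabla h(t)\|\gtrsim\|t-t^*\|^{k-1}.\tag{4}
$$

Let $\zeta$ be a smooth cutoff supported in $(-3/4,3/4)$ and equal to one on $[-1/2,1/2]$. Set $e(\tau)=\zeta(\tau)E(x^*+\tau e_0)$. Two integrations by parts over $\tau\ge h(t)$ give

$$
\hat e(\lambda)=-\lambda^{-2}\int\exp(-i\lambda h(t))A_\lambda(t)\,dt.
$$

The functions $A_\lambda$ are supported in $\operatorname{supp}\rho$ and bounded in every $C^N$. They converge uniformly to $\rho(t)a(h(t),t)$ as $\lambda\to\infty$.

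Substitute $t=t^*+\lambda^{-1/k}w$ and use a smooth dyadic partition in $w$. On the piece $\|w\|\asymp2^j$, the gradient of the phase is at least a constant times $2^{j(k-1)}$, by (4). Derivatives of order $N$ are $O(2^{j(k-N)})$ for the phase and $O(2^{-jN})$ for the amplitude. Repeated integration by parts bounds this piece by $O(2^{-j})$, uniformly in $\lambda$. Consequently

$$
\lambda^{2+s/k}\hat e(\lambda)\to-\rho(t^*)a(0,t^*)\int_{\mathbb R^s}\exp(-iH^*(w))\,dw.\tag{5}
$$

Here $H^*$ is the Taylor form of degree $k$ of $h$ at $t^*$, and the integral is the limit obtained with expanding smooth product cutoffs. The same bounds show that it is continuous in $H^*$ near $H$.

At $H$, the integral is the $s$th power of $\int_{\mathbb R}\exp(-iw^k)\,dw$. This equals $2\Gamma(1+1/k)\exp(-i\pi/2k)$ for even $k$ and $2\Gamma(1+1/k)\cos(\pi/2k)$ for odd $k$. Thus the limit in (5) is nonzero.

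Choose a nonzero Schwartz function $\psi$ with $\hat\psi\ge0$ supported in $[1,2]$. By (5),

$$
\Big|\int e(\tau)\lambda\psi(-\lambda\tau)\,d\tau\Big|\asymp\lambda^{-1-s/k}.
$$

All moments of $\psi$ vanish, so $e\in C^{1+\beta}$ would make this quantity $O(\lambda^{-1-\beta})$. Hence $\beta\le s/k$. ∎

The proposition applies to $F_0+\theta v$ for all small $\theta$. Placing the distribution on $\mathbb R^s\times\{0\}\subset\mathbb R^l$, we obtain $\beta(m,l,s)\le s/k$.

## 3. Sets on which many polynomials are small.

Let $\mathcal P_D$ be the space of polynomials of degree at most $D$, with the Euclidean norm of the coefficients. Thus $\varphi(t)=\langle\varphi,v(t)\rangle$.

LEMMA 3.1. *Let $S$ be a measurable subset of a fixed cube in $\mathbb R^s$ with $|S|>0$. Let $d\ge1$, $N=M(s,d)$, and $\delta>0$. There are $w_1,\dots,w_N\in S$ such that*

$$
\big|\det(w_i^a)_{i\le N,\,|a|\le d}\big|\gtrsim|S|^{(1+\delta)Nd/(s+1)}.
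$$

The proof is in the appendix.

LEMMA 3.2. *Let Assumption 2.2 hold, let $R\ge1$, and let $V\subset\mathcal P_D$ have codimension at most $R$. Then, uniformly in $V$ and $r>0$,*

$$
P\{t:\ |\varphi(t)|\le r\|\varphi\|\ \ \forall\varphi\in V\}\lesssim r^\gamma
$$

*in each of the following cases:*

(i) *$0<\gamma<\dfrac{s+1}{d}\Big(1-\dfrac R{M(s,d)}\Big)$, where $1\le d\le D$;*

(ii) *$0<\gamma<s(s!R)^{-1/s}$, where $D\ge R$.*

Part (ii) is a uniform real analogue of the inequality of de Fernex, Ein, and Mustață [10] between colength and log canonical threshold.

*Proof.* We may assume $r\le1$. For a projection $\pi$, the polynomials $\psi$ on $\mathbb R^s$ of degree at most $D$ with $\psi\circ\pi\in V$ form a subspace of codimension at most $R$. They satisfy $|\psi|\lesssim r\|\psi\|$ on the projection of the part of our set lying in $\mathcal Q$. By Assumption 2.2, it therefore suffices to treat Lebesgue measure on a cube in $\mathbb R^s$. Call the set $S$.

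Part (i). Let $N=M(s,d)$. The space $V\cap\mathcal P_d$ has dimension at least $N-R$. Hence the determinant in Lemma 3.1 is $O(r^{N-R})$, and the claim follows.

Part (ii). Shrink $V$ so that its codimension is exactly $R$. We first show that, for $i\ge1$ and $e\ge i(D+s+1)$, the products

$$
\varphi_1\cdots\varphi_i\psi,\qquad\varphi_1,\dots,\varphi_i\in V,\quad\psi\in\mathcal P_{e-iD},\tag{6}
$$

span a subspace of $\mathcal P_e$ of codimension at most $Ri^s$.

Homogenize to forms in $s+1$ variables and fix a monomial order. Let $\mathcal I$ be the ideal generated by the leading monomials of $V$. It omits $R\le D$ monomials of degree $D$. By Macaulay's theorem [6, Theorem 4.2.10], the Hilbert function of a standard graded algebra is nonincreasing from any degree $D$ at which its value is at most $D$. So $\mathcal I$ omits at most $R$ monomials in every degree at least $D$.

Write an exponent of degree $e$ as $ia+b$ with $b\in\{0,\dots,i-1\}^{s+1}$. There are $i^s$ possible vectors $b$, because $|b|\equiv e\pmod i$. Each determines $|a|$, and $|a|\ge D$. If the monomial with exponent $a$ lies in $\mathcal I$, then $ia+b$ is the leading exponent of $\varphi^i$ times a monomial, for some $\varphi\in V$. At most $Ri^s$ exponents remain, which proves the codimension bound.

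After composition with the orthogonal projection onto $V$, the linear map $\mathcal P_D^{\otimes i}\otimes\mathcal P_{e-iD}\to\mathcal P_e$ defined by (6) depends continuously on $V$. The Grassmannian is compact, so the first $M(s,e)-Ri^s$ singular values of this map are bounded below uniformly in $V$. Therefore

$$
\sup_S|\psi|\lesssim r^i\|\psi\|\quad\text{on a subspace of $\mathcal P_e$ of codimension at most }Ri^s.\tag{7}
$$

Now fix any $d\ge1$. Let $N=M(s,d)$ and $e=N(D+s+1)$, and take the points of Lemma 3.1. Consider the matrix that evaluates $\mathcal P_e$ at these points. Apply (7) with $i=\lceil(j/R)^{1/s}\rceil-1$, using the trivial bound if $i=0$. It shows that the $j$th largest singular value is $O(r^{(j/R)^{1/s}-1})$ for $j\le N$.

The determinant in Lemma 3.1 is a minor of this matrix, so it is at most the product of these singular values. Since $N\ge d^s/s!$,

$$
\sum_{j=1}^N(j/R)^{1/s}\ge\frac{s}{s+1}N\,d\,(s!R)^{-1/s}.
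$$

It follows that $|S|^{1+\delta}\lesssim r^{s(s!R)^{-1/s}-(s+1)/d}$. Take $d$ large and $\delta$ small. ∎

For a subspace $W\subset\mathbb R^{M(l,D)}$, consider the linear map that sends $e\in\mathbb R^l$ to the component of $\partial_ev(t)$ orthogonal to $W+\mathbb Rv(t)$. Denote its singular values by

$$
\sigma_1(t,W)\le\dots\le\sigma_l(t,W).
$$

LEMMA 3.3. *Let Assumption 2.2 hold, let $\dim W\le R$, and let $1\le d<D$. Then, uniformly in $W$ and $r>0$,*

$$
P\{t:\ \sigma_j(t,W)\le r\}\lesssim r^\gamma\tag{8}
$$

*in each of the following cases:*

(i) *$j=1$ and $0<\gamma<\dfrac{s+1}d\Big(1-\dfrac{2R}{M(s,d)}\Big)$;*

(ii) *$s=l$, $1\le j<l$, and $0<\gamma<\dfrac{l-j+1}d\Big(1-\dfrac R{jM(l-j,d)}\Big)$.*

*Proof.* Part (i). If $\sigma_1(t,W)\le r$, there are a unit vector $e$ and a scalar $c$ such that

$$
|\partial_e\psi(t)+c\psi(t)|\le r\|\psi\|\quad\forall\psi\in W^\perp.
$$

Choose a coordinate $a$ with $|e_a|\ge l^{-1/2}$, and let $X_a$ be that coordinate function. The space

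$$
V_a=\{\varphi\in\mathcal P_d:\ \varphi,\ X_a\varphi\in W^\perp\}
$$

has codimension at most $2R$. Taking $\psi=(X_a-t_a)\varphi$ gives $|\varphi(t)|\lesssim r\|\varphi\|$ for $\varphi\in V_a$. Apply Lemma 3.2(i) to each of the $l$ spaces $V_a$.

Part (ii). Here it suffices to bound Lebesgue measure in $\mathcal Q$. If $\sigma_j(t,W)\le r$, the map above has norm at most $r$ on a $j$-dimensional subspace. By choosing a maximal minor, we find a set $I$ of $j$ coordinates and a basis $(e^a)_{a\in I}$ of this subspace. Its entries have modulus at most one, and $e^a_{a'}=\delta_{aa'}$ for $a'\in I$.

Fix $I$ and a slice $t_I=\tau$. Let $S$ be the set of points of $\mathcal Q$ in this slice that admit such a basis. If $S$ has positive $(l-j)$-dimensional measure, let $N=M(l-j,d)$ and choose $t^1,\dots,t^N\in S$ by Lemma 3.1. Let $U$ be their Vandermonde matrix in the variables outside $I$.

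Pair the $jN$ vectors $\partial_{e^a(t^i)}v(t^i)$ with the $jN$ polynomials

$$
(X_{a'}-\tau_{a'})X_{I^c}^b,\qquad a'\in I,\quad|b|\le d.
$$

The resulting matrix is block diagonal with $j$ copies of $U$. The polynomials annihilate every $v(t^i)$, so this matrix is within $O(r)$ of one of rank at most $R$. Hence $|\det U|^j\lesssim r^{jN-R}$. Lemma 3.1 gives $|S|\lesssim r^\gamma$. Integrate over $\tau$ and sum over $I$. ∎

The next two sections use standard facts about semialgebraic sets [11]. Sets defined by a fixed first order formula with arbitrary real parameters have bounded complexity and admit selections of bounded complexity. Such a selection is $C^1$ outside a set of dimension less than that of the ambient space. The number of isolated points in a fiber of a map of bounded complexity is bounded. Finally, within a fixed ball, the $r$-neighborhood of a set of bounded complexity and codimension at least $h$ has measure $O(r^h)$ [25, 27].

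## 4. Nearly degenerate scenarios.

Fix a closed cube $B\subset\mathbb R^m$ and a closed ball $\Theta$ of perturbations. Countably many such sets cover the two spaces, so it is enough to work on them. Let

$$
\mathcal T_\epsilon(x,\theta)=\{t\in\mathcal T:\ \min_\nu|z_\nu(x,t,\theta v(t))|\le\epsilon\}.
$$

The set $\mathcal T_0(x,\theta)$ is the degenerate set considered in [26].

LEMMA 4.1. *Let $N>m$, $\delta>0$, and $0<\epsilon\le1$. Suppose that $U=[v(t^1),\dots,v(t^N)]$ has full column rank and least singular value $\sigma$. Then*

$$
\big|\{\theta\in\Theta:\ \exists x\in B\text{ with }t^1,\dots,t^N\in\mathcal T_\epsilon(x,\theta)\}\big|\lesssim\epsilon^{-\delta}(\epsilon/\sigma)^{N-m}.
$$

*Proof.* For such $\theta$, the matrix $\theta U$ is within $O(\epsilon)$ of the set $Y$ of matrices

$$
[\Psi(x,t^1,z^1),\dots,\Psi(x,t^N,z^N)],
$$

where $x\in B$, and each $z^i$ lies in a fixed cube and has a zero component. The set $Y$ is a finite union of images of boxes of dimension $m+(n-1)N$. The parametrizations are smooth, with bounds independent of the $t^i$.

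As in Yomdin's method [27], divide the boxes into $O(\epsilon^{-\delta})$ smaller ones. On each, replace the parametrization by a Taylor polynomial of sufficiently high fixed degree. This places $Y$ within $O(\epsilon)$ of $O(\epsilon^{-\delta})$ semialgebraic sets of bounded complexity and codimension at least $N-m$.

The preimages of these sets under the surjection $\theta\mapsto\theta U$ have the same two properties. The point $\theta$ is within $O(\epsilon/\sigma)$ of one of them, and the neighborhood estimate applies. ∎

PROPOSITION 4.2. *Each of the following holds for almost every $\theta$.*

(i) *If $P$ is atomless and $D\ge m$, then $P(\mathcal T_0(x,\theta))=0$ for all $x$. Moreover, $E_\theta\in C^1$ and $\nabla E_\theta=\int\nabla_xG\,dP$.*

(ii) *If Assumption 2.2 holds and $D\ge m$, then $E_\theta\in C^{1+\alpha}$ for $0<\alpha<1/(m+1)$.*

(iii) *If Assumption 2.2 holds and $D\ge N>m$, then $E_\theta\in C^{1+\alpha}$ whenever*

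$$
\frac1\alpha>\frac N{N-m}+\frac{(s!N)^{1/s}}s.\tag{9}
$$

*Proof.* Part (i). Take $N=m+1$. For distinct points, interpolation by products of $m$ affine functions gives

$$
\sigma\gtrsim\min_i\prod_{a\ne i}\|t^i-t^a\|.\tag{10}
$$

Thus $\sigma>0$ for $P^N$-almost every tuple. Let $\epsilon\to0$ in Lemma 4.1 and use Fubini's theorem. For almost every $\theta$, the tuples contained in a common set $\mathcal T_0(x,\theta)$ form a $P^N$-null set. Hence $P(\mathcal T_0(x,\theta))^N=0$ for every $x$. The remaining assertions follow from (3) and dominated convergence.

For the other parts, put $\Delta_\epsilon(\theta)=\sup_{x\in B}P(\mathcal T_\epsilon(x,\theta))$. This function is upper semicontinuous in $\theta$. Outside $\mathcal T_{C\|x-x'\|}(x,\theta)$, the vectors $z$ at $x$ and $x'$ lie in the same open orthant. By (3),

$$
\|\nabla E_\theta(x)-\nabla E_\theta(x')\|\lesssim\|x-x'\|+\Delta_{C\|x-x'\|}(\theta).
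$$

Let $\Theta_\epsilon=\{\theta\in\Theta:\Delta_\epsilon(\theta)>\epsilon^\alpha\}$. By the Borel–Cantelli lemma along dyadic $\epsilon$, it suffices to bound $|\Theta_\epsilon|$ by a constant times a positive power of $\epsilon$.

Part (ii). Balls of radius $r$ have probability $O(r)$. By (10), $\sigma^{-\kappa}$ is $P^{m+1}$-integrable for $0<\kappa<1$. Lemma 4.1 gives

$$
\int_\Theta\Delta_\epsilon^{m+1}\,d\theta\lesssim\epsilon^{-\delta}\int\min(1,\epsilon/\sigma)\,dP^{m+1}\lesssim\epsilon^{\kappa-\delta}.
$$

Choose $\kappa-\delta>\alpha(m+1)$ and apply Markov's inequality.

Part (iii). Choose $\gamma'<\gamma<s(s!N)^{-1/s}$ with $1/\alpha>N/(N-m)+1/\gamma'$, and put $r=\epsilon^{\alpha/\gamma'}$. For $\theta\in\Theta_\epsilon$, take $S=\mathcal T_\epsilon(x,\theta)$ with $P(S)>\epsilon^\alpha$.

If $\sigma<r$, some column of $U$ is within $\sqrt N\,r$ of the span of the others. By Lemma 3.2(ii), such tuples occupy a part of $S^N$ of probability $O(r^\gamma P(S)^{N-1})$. Since $r^\gamma=o(\epsilon^\alpha)$, the tuples in $S^N$ with $\sigma\ge r$ have probability at least $\epsilon^{\alpha N}/2$ for small $\epsilon$. Fubini's theorem and Lemma 4.1 now yield

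$$
|\Theta_\epsilon|\lesssim\epsilon^{(N-m)(1-\alpha/\gamma')-\alpha N-\delta}.
$$

The exponent is positive for small $\delta$. ∎

## 5. Higher derivatives.

To go beyond a Lipschitz gradient we need cancellation between scenarios. We show that cancellation can fail only on tuples of scenarios whose monomial vectors satisfy an approximate linear relation. For an even integer $p\ge2$, let

$$
A(\epsilon)=\Big\{(t^1,\dots,t^p)\in\mathcal Q^p:\ \Big\|\sum_ic_iv(t^i)\Big\|\le\epsilon\text{ for some }c\text{ with }1\le|c_i|\le4\ \ \forall i\Big\}.
$$

This set does not depend on $n$, $f$, or $F$.

PROPOSITION 5.1. *Suppose that $P^p(A(\epsilon))\lesssim\epsilon^{pb}$ for $0<\epsilon\le1$. Then, for almost every $\theta$, we have $E_\theta\in C^{1+\beta}$ for all $0<\beta<b-m/p$.*

*Proof.* Let $\chi(q)$ be smooth, compactly supported, and equal to one on $\{\theta v(t):\theta\in\Theta,\ t\in\mathcal Q\}$. Take a real even Schwartz function $\phi$ on $\mathbb R$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\phi_\lambda=\lambda\phi(\lambda\,\cdot)$. For $\lambda=2,4,8,\dots$ and $1\le\nu\le n$, put

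$$
K_{\lambda,\nu}=\phi_\lambda^{\otimes(\nu-1)}\otimes(\phi_\lambda-\phi_{\lambda/2})\otimes\phi_{\lambda/2}^{\otimes(n-\nu)},\qquad G_{\lambda,\nu}=K_{\lambda,\nu}*(\chi G),
$$

where the convolution is in $q$. The kernels telescope, and $\chi G$ is Lipschitz in $q$. Hence

$$
\chi G=\phi^{\otimes n}*(\chi G)+\sum_{\lambda,\nu}G_{\lambda,\nu},\tag{11}
$$

uniformly for bounded $x$.

We first bound the derivatives of the pieces. For fixed $(x,t)$, the degenerate values of $q$ form a null set. Differentiation under the integral and the substitution $q'=\Psi(x,t,z)$ give

$$
\nabla_xG_{\lambda,\nu}(x,t,q)=\sum_I\int_{O_I}K_{\lambda,\nu}(q-\Psi)\,\chi(\Psi)\,\Gamma_IJ_I\,dz.\tag{12}
$$

The domains no longer depend on $x$, and the integrands are smooth in $x$. Derivatives of order $h$ of the kernel have $L^1$ norm $O(\lambda^h)$. Differentiating (12) and reversing the substitution, we get

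$$
|\partial_x^aG_{\lambda,\nu}|\lesssim\lambda^{|a|-1},\qquad|a|\ge1.\tag{13}
$$

The same argument shows that the first term of (11) contributes a $C^\infty$ function to $E_\theta$.

Next we average over $\theta$. Let

$$
E_{\theta,\lambda,\nu}(x)=\int G_{\lambda,\nu}(x,t,\theta v(t))\,dP(t).
$$

Fix $x$, $a$, and all rows of $\theta$ except the $\nu$th, which we call $\vartheta$. Then

$$
\partial^aE_{\theta,\lambda,\nu}(x)=\int L(t,\vartheta v(t))\,dP(t),
$$

where $|L|\lesssim\lambda^{|a|-1}$ by (13). By (12), $L(t,\cdot)$ is a Schwartz function with Fourier support in $\{\lambda/2\le|\omega|\le2\lambda\}$.

Choose a nonnegative Schwartz weight $\Omega(\vartheta)$ that is at least one on the relevant ball and has Fourier support in the unit ball. By Fourier inversion,

$$
\int\Omega(\vartheta)\prod_{i=1}^pL(t^i,\vartheta v(t^i))\,d\vartheta=0
$$

unless $\|\sum_i\omega_iv(t^i)\|\le1$ for some frequencies with $\lambda/2\le|\omega_i|\le2\lambda$. In that case the tuple belongs to $A(2/\lambda)$. Expanding the even power $p$, and then integrating over the other rows, gives

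$$
\int_\Theta|\partial^aE_{\theta,\lambda,\nu}(x)|^p\,d\theta\lesssim\lambda^{p(|a|-1-b)}.\tag{14}
$$

Finally we make the estimate uniform in $x$. Let $B'$ be the unit neighborhood of $B$. The Sobolev inequality on balls of radius $1/\lambda$ gives, for smooth $g$,

$$
\sup_B|g|^p\lesssim\lambda^m\sum_{|a'|\le m}\lambda^{-p|a'|}\int_{B'}|\partial^{a'}g|^p\,dx.
$$

Combine this with (14) and the Borel–Cantelli lemma. For $\beta<\beta'<b-m/p$ and almost every $\theta$,

$$
\sup_B|\partial^aE_{\theta,\lambda,\nu}|\le C_{\theta,a}\lambda^{|a|-1-\beta'},\qquad|a|\ge1.
$$

By interpolation, $\|\nabla E_{\theta,\lambda,\nu}\|_{C^\beta(B)}=O(\lambda^{\beta-\beta'})$. This is summable over dyadic $\lambda$. ∎

We now estimate $A(\epsilon)$. Differentiating the linear relation is the idea behind Terracini's lemma on secant varieties; see [15]. We use it quantitatively, one scenario at a time.

PROPOSITION 5.2. *Let Assumption 2.2 hold, let $1\le j<s$, and put $u=s-j+1$. Suppose that (8) holds for all $W$ of dimension at most $R=(l+1)p$. Then $P^p(A(\epsilon))\lesssim\epsilon^{pb}$ for every*

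$$
0<b<\frac{(u-1)\gamma}{u+\gamma}.
$$

*Proof.* For a tuple $(t^1,\dots,t^p)$, let $W_i$ be the span of the vectors $v(t^a)$ and their first derivatives over all $a<i$. Then $\dim W_i\le R$. Partition $A(\epsilon)$ into $O(\log^p(2/\epsilon))$ sets $A_r$ on which

$$
r_i\le\max\{\sigma_j(t^i,W_i),\epsilon\}<2r_i,\qquad r_i\in\{\epsilon,2\epsilon,4\epsilon,\dots\}.
$$

These sets are semialgebraic of bounded complexity. Put $\varrho=\prod_ir_i$. Integrating in the order $t^p,\dots,t^1$ and using (8), we obtain

$$
P^p(A_r)\lesssim\varrho^\gamma.\tag{15}
$$

For a second bound, take an $\epsilon$-net of the admissible coefficient vectors. It covers $A_r$ by $O(\epsilon^{-p})$ sets

$$
A_{r,c}=\Big\{(t^1,\dots,t^p)\in A_r:\ \Big\|\sum_ac_av(t^a)\Big\|\le C\epsilon\Big\}.
$$

Fix $c$, $i$, and $t^{i+1},\dots,t^p$. Let $S$ be the set of points $t^i$ for which some $t^1,\dots,t^{i-1}$ complete a tuple in $A_{r,c}$. We claim that

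$$
P(S)\lesssim(\epsilon/r_i)^u.\tag{16}
$$

This is trivial if $r_i=\epsilon$. Otherwise $\sigma_j(t^i,W_i)\ge r_i$ on $A_{r,c}$.

Fix a projection $\pi$. For $w\in\pi(S)$, select semialgebraically $t^1(w),\dots,t^i(w)$ that complete a tuple in $A_{r,c}$ and satisfy $\pi t^i(w)=w$. Let

$$
Z(w)=\sum_{a\le i}c_av(t^a(w))+\sum_{a>i}c_av(t^a).
$$

Then $\|Z\|\le C\epsilon$. Almost every $w\in\pi(S)$ is an interior point at which the selection is $C^1$. At such a point,

$$
\nabla Z(w)\dot w\equiv c_i\,\partial_{\dot t}v(t^i)\pmod{W_i},\qquad\dot t=\nabla t^i(w)\dot w,\qquad\|\dot t\|\ge\|\dot w\|.
$$

The vectors $\dot t$ fill an $s$-dimensional space. This space meets the span of the right singular vectors belonging to $\sigma_j,\dots,\sigma_l$ in dimension at least $u$. So $\nabla Z$ has $u$ singular values that are at least $r_i$. Hence one of its $u\times u$ minors has modulus at least a constant times $r_i^u$.

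On the other hand, the integral of the modulus of each such minor is $O(\epsilon^u)$. To see this, fix the other $s-u$ variables and apply the area formula. The image lies in a cube of side $O(\epsilon)$, and the number of nonsingular preimages is bounded. Therefore $|\pi(S)|\lesssim(\epsilon/r_i)^u$, and Assumption 2.2 gives (16).

Apply (16) successively for $i=1,\dots,p$, projecting out one point at each step. Summing over the net, we obtain

$$
P^p(A_r)\lesssim\epsilon^{p(u-1)}\varrho^{-u}.\tag{17}
$$

The geometric mean of (15) and (17), with weights $u/(u+\gamma)$ and $\gamma/(u+\gamma)$, eliminates $\varrho$. Summation over $r$ costs only a logarithmic factor. ∎

## 6. Proof of the main result.

*Proof of Theorem 2.3.* All the upper bounds follow from Proposition 2.5. Since $k(m,1)=m+1$, Proposition 4.2(ii) proves part (ii). For parts (i) and (iii), note that $m<M(s,k)$ by (2). We consider two kinds of sequences.

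*Case 1: $k/s\to\infty$.* Then $m\to\infty$. Fix $\eta>0$ and take $N=\lceil(1+\eta)m\rceil$ in Proposition 4.2(iii). Since $s!\,m\le(k+s)^s$,

$$
\frac1\beta\le1+\frac1\eta+\Big(1+\eta+\frac1m\Big)\frac{k+s}s.
$$

As $\eta$ is arbitrary, $k\beta/s\to1$.

*Case 2: $s\to\infty$ and $k=O(s)$.* Put $d=k+\lceil\sqrt k\rceil+3$ and $p=2mk$, so that $d+1\le4k$. We claim that

$$
sp=o(M(s-1,d)).\tag{18}
$$

Let $a=(s-1)/(4k)$, which is bounded away from zero. We have $m<M(s,k)=O(M(s-1,k))$ and $sk=O((1+a)k^2)$. Each increase of the degree between $k$ and $d$ multiplies $M(s-1,\cdot)$ by at least $1+a$. Thus

$$
\frac{sp}{M(s-1,d)}=O\big(k^2(1+a)^{-\sqrt k-2}\big).
$$

This tends to zero, because $a\to\infty$ on any subsequence on which $k$ is bounded.

Suppose first that $l/s$ is bounded. Then $R=(l+1)p=o(M(s,d))$, so Lemma 3.3(i) allows $\gamma=(1-o(1))s/d$. Proposition 5.2 with $j=1$ gives

$$
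b=(1-o(1))\frac s{d+1}.\tag{19}
$$

Since $m/p=o(s/k)$, Proposition 5.1 gives $\beta\ge(1-o(1))s/(d+1)$. If also $k\to\infty$, then $k\beta/s\to1$.

Now let $l$ be arbitrary. Balls of radius $r$ have probability $O(r^s)$, so $P$ has finite $(s-1)$-energy. Almost every projection of such a measure onto $\mathbb R^{s-1}$ has an $L^2$ density [21, Theorem 9.7]. Fix one such projection. Applied to each point of a tuple, it maps $A(\epsilon)$ into the corresponding set $A'(C\epsilon)$ for a cube in $\mathbb R^{s-1}$. By the Cauchy–Schwarz inequality,

$$
P^p(A(\epsilon))\lesssim|A'(C\epsilon)|^{1/2}.
$$

By (18), the derivation of (19) applies to the uniform distribution on this cube. Proposition 5.1 then gives $\liminf k\beta/s\ge1/8$.

Every sequence has a subsequence that belongs to Case 1, belongs to Case 2, or has constant $(m,s)$. In the last situation, Proposition 4.2(ii) gives a positive lower bound independent of $l$. Hence $k\beta/s$ cannot tend to zero, which proves part (i). The two cases also prove part (iii).

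Part (iv). Since $m=o(l^k)$ and $k\ge2$, we can choose an even $p$ and an integer $j$ such that

$$
m/p=o(l),\qquad p=o(l^{k-1}),\qquad j=o(l),\qquad lp=o(jl^{k-1}).
$$

Lemma 3.3(ii) with $d=k-1$ allows $\gamma=(1-o(1))l/(k-1)$. Also $u=(1-o(1))l$. Propositions 5.2 and 5.1 give $\beta\ge(1-o(1))l/k$. ∎

*Proof of Corollary 2.4.* Put $h(\kappa)=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa$. This function is increasing, and $L_b(m)=\log m/h(1/b)$.

In the first case, $m<M(l,k)\le\exp(l\,h(k/l))$ forces $k/l>1/b$. Theorem 2.3(i) then applies.

In the second case, Stirling's formula and (2) give $k/l\le(1-\eta')/b$ for some fixed $\eta'>0$ and all large $m$. Along any sequence with $m\to\infty$, pass to a subsequence on which $k$ is bounded or tends to infinity. Part (i) or part (iii), respectively, gives $\beta>b$ eventually. ∎

## 7. Optimality conditions.

We finish with the passage to the limit discussed in [26, section 5]. Suppose that $\mathcal X$ is closed and convex, and that $f$, $F$, and their first $(x,y)$-derivatives are continuous in all variables. Let $P_K$ be finite measures on $\mathcal T$ that converge weakly to $P$. Consider points $x_K\in\mathcal X$ satisfying

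$$
0\in\int g_K(t)\,dP_K(t)+\mathcal N_{\mathcal X}(x_K).\tag{20}
$$

Here the functions $g_K$ are measurable and uniformly bounded, and $g_K(t)=\nabla_xG(x_K,t,\theta v(t))^T$ for $t\notin\mathcal T_0(x_K,\theta)$. For bounded sequences $x_K$, the generalized KKT condition [26, (50)] of the discretized program has this form, by [26, Proposition 2.1].

In general one expects only a generalized stationarity condition in the limit; see [19] for related stability results. For generic data, the limit satisfies the ordinary one.

PROPOSITION 7.1. *Under these assumptions, let $P$ be atomless and $D\ge m$. For almost every $\theta$, every accumulation point $x^*$ of every sequence satisfying (20) obeys*

$$
0\in\nabla E_\theta(x^*)^T+\mathcal N_{\mathcal X}(x^*).
$$

*Proof.* Take $\theta$ as in Proposition 4.2(i), and assume $x_K\to x^*$. The set $\mathcal T_0(x^*,\theta)$ is compact and $P$-null. Given $\eta>0$, choose a continuous $\omega:\mathcal T\to[0,1]$ that equals one near this set and satisfies $\int\omega\,dP<\eta$.

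On the support of $1-\omega$, formula (3) shows that $g_K$ converges uniformly to the continuous function $\nabla_xG(x^*,t,\theta v(t))^T$. Weak convergence gives

$$
\limsup_K\Big\|\int g_K\,dP_K-\nabla E_\theta(x^*)^T\Big\|\lesssim\eta.
$$

Let $\eta\to0$ and use the closed graph of the normal cone. ∎

## Appendix.

*Proof of Lemma 3.1.* Put $S_s=S$. Given $S_j\subset\mathbb R^j$, let $\ell$ be the length of its fibers in the last coordinate. Then

$$
|S_j|=\int_0^C|\{\ell\ge r\}|\,dr.
$$

For a small constant $c$, the range $r<c|S_j|$ contributes at most half of this integral. Hence there is $r_j>0$ such that $S_{j-1}:=\{\ell\ge r_j\}$ satisfies

$$
r_j|S_{j-1}|\gtrsim|S_j|/\log(C'/|S_j|).
$$

Here $|S_0|=1$. Iteration gives $\prod_jr_j\gtrsim|S|^{1+\delta}$.

A set of length at least $r_j$ contains $d+1$ points separated by $r_j/(2d+2)$. Choose such points $\tau(0),\dots,\tau(d)$ in $S_1$. Above each $\tau(a_1)$, choose such points $\tau(a_1,0),\dots,\tau(a_1,d)$ in the fiber of $S_2$, and continue in this way. For $|a|\le d$, define

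$$
w_a=(\tau(a_1),\tau(a_1,a_2),\dots,\tau(a_1,\dots,a_s))\in S
$$

and

$$
\varphi_a=\prod_{j=1}^s\prod_{0\le b<a_j}\big(X_j-\tau(a_1,\dots,a_{j-1},b)\big).
$$

The polynomials $\varphi_a$ are obtained from the monomials by a triangular change of basis with unit diagonal. Moreover, $\varphi_a(w_{a'})=0$ whenever $a'$ precedes $a$ lexicographically. The modulus of the determinant is therefore

$$
\prod_{|a|\le d}|\varphi_a(w_a)|\gtrsim\prod_{|a|\le d}\prod_jr_j^{a_j}=\Big(\prod_jr_j\Big)^{Nd/(s+1)}.\qquad∎
$$
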